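# THE BEST SEPARABLE ERROR RATE FOR DISTRIBUTION-FREE FEASIBILITY DETERMINATION WITH BOUNDED OUTPUTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how to decide which of $r$ simulated systems have a mean above a threshold, when the outputs are independent, lie in a known bounded interval, and have otherwise unknown laws. Szechtman and Yücesan (2008) state that the expected number of errors can be made to decay at rate $1/\sum_j I_j^{-1}$, where $I_j$ is the Cramér rate of system $j$ at the threshold. For $r\ge2$ no procedure can guarantee this, and we determine what replaces it. Let $D_j$ be the smallest Kullback–Leibler divergence from the law of system $j$ to a law on the interval whose mean is the threshold. We give an index algorithm, which is told the budget, whose rate is at least $1/\sum_j\max\{I_j^{-1},D_j^{-1}\}$ whenever no mean equals the threshold. Conversely, in a guarantee of this form that holds for every $r$, the summand cannot be lowered at any law with mass on both sides of the threshold.

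## 1 BACKGROUND

Feasibility determination asks which of $r$ systems have a mean performance $\mu_j$ in $\Gamma=[\gamma,\infty)$, given a total of $n$ simulation replications. A simulationist seldom knows the parametric form of the output but often knows its range, as with utilizations or fill rates. We ask how fast the expected number of incorrect determinations can decay when the range is all that is known.

Szechtman and Yücesan (2008), building on Glynn and Juneja (2004), showed that the best static allocation has exponential decay rate
$$\frac{1}{\sum_{j=1}^r I_j^{-1}}.\tag{1}$$
That allocation depends on the unknown laws. Their Theorem 2 states that a stochastic approximation algorithm also reaches (1), with no parametric assumption. Its proof outline passes from almost sure convergence of the sampling fractions to convergence of exponential moments. This step is not valid, and Example 2 below shows that no procedure has the stated property when $r\ge2$.

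Related obstacles are known for selecting the best system. Glynn and Juneja (2015), Wu and Zhou (2018), and Li and Wan (2026) show that learning the optimal allocation need not deliver its rate. Degenne (2023) and Goldberger (2026) give settings in which no procedure matches the static optimum everywhere. Barrier, Garivier, and Stoltz (2023) obtain nonparametric upper and lower bounds for that problem, with a gap between them.

In machine learning, feasibility determination is called the thresholding bandit problem. Locatelli, Gutzeit, and Carpentier (2016) and Tao et al. (2019) obtain rates in terms of the gaps $|\mu_j-\gamma|$, and Zhong, Huang, and Liu (2017) bring in the variances. These results lose constant factors in the exponent. The best constant we know of is due to Ouhamma et al. (2021, Corollary 1), whose rate for outputs in $[0,1]$ is $1/\sum_j2(\mu_j-\gamma)^{-2}$.

We call a rate *separable* if, like (1), its reciprocal is a sum of one term per system. For bounded outputs we find the largest separable rate that can be guaranteed for every $r$:
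$$\frac{1}{\sum_{j=1}^r\max\{I_j^{-1},D_j^{-1}\}}.\tag{2}$$
Here $D_j$ is the minimal divergence used by Honda and Takemura (2010) in regret minimization. The rate (2) equals (1) whenever $I_j\le D_j$ for all $j$, and it is always at least four times the rate proved by Ouhamma et al.

Several of our tools are borrowed. The converse uses the change of measure of Kaufmann, Cappé, and Garivier (2016), with one system moved across the threshold as in Carpentier and Locatelli (2016) and Degenne (2023). Sampling the system with the least accumulated evidence is suggested in a remark of Szechtman and Yücesan and is the rule of Locatelli et al. Examining the time at which the smallest index peaks comes from Ouhamma et al. Random rounding to a grid is used, for example, by Riou and Honda (2020). Our contribution is the index itself and the three inequalities that make it lose nothing in the exponent.

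Section 2 sets up the problem and bounds the attainable rates. Section 3 gives the algorithm and the main theorems. Section 4 evaluates the rates in two examples, and Section 5 lists what remains open.

## 2 BOUNDS ON THE ASYMPTOTIC RATE

System $j$ produces i.i.d. replicates with law $P_j$, independently of the other systems. After rescaling, the laws live on $[0,1]$ and $0<\gamma<1$. A *procedure* is told $n$, $r$ and $\gamma$, draws at most $n$ replicates sequentially, and labels each system feasible or infeasible. Let $g_n$ be its expected number of incorrect labels. Its *rate* is $\liminf_{n\to\infty}-n^{-1}\log g_n$.

For a bounded law, the assumptions of Szechtman and Yücesan amount to the following.

**A1.** The mean differs from $\gamma$.

**A2.** Both $[0,\gamma)$ and $(\gamma,1]$ have positive probability.

Let $\mathscr P$ be the set of laws on $[0,1]$ that satisfy both. A function $G:\mathscr P\to(0,\infty)$ is *attainable* if, for every $r\ge1$, some procedure has rate at least $1/\sum_jG(P_j)^{-1}$ at all $(P_1,\ldots,P_r)\in\mathscr P^r$.

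For a law $Q$ that satisfies A1, define a rescaled output and a constant by
$$(Y_Q,\rho_Q)=\Big(\frac{X-\gamma}{1-\gamma},\frac{1-\gamma}{\gamma}\Big)\quad\text{or}\quad\Big(\frac{\gamma-X}{\gamma},\frac{\gamma}{1-\gamma}\Big),$$
according as the mean of $Q$ is above or below $\gamma$. Then $-1/\rho_Q\le Y_Q\le1$ and $E_QY_Q>0$. Two laws are *opposite* if $\gamma$ lies strictly between their means. If $P$ is opposite to $Q$, then $Y_P=-\rho_QY_Q$ and $\rho_P=1/\rho_Q$. Put
$$I(Q)=\sup_{\theta\ge0}\big\{-\log E_Qe^{-\theta Y_Q}\big\},\qquad D(Q)=\max_{0\le\lambda\le\rho_Q}E_Q\log(1+\lambda Y_Q),$$
$$J(Q)=\min\{I(Q),D(Q)\}.$$
In (1) and (2), $I_j=I(P_j)$ and $D_j=D(P_j)$. The objective defining $D(Q)$ is strictly concave and has a unique maximizer $\lambda_Q>0$. Also $0<J(Q)\le\log(1+\rho_Q)$.

Write $\mathrm{KL}(Q,P)$ for the Kullback–Leibler divergence and $\mathrm{kl}$ for its Bernoulli version. We use two standard facts. For bounded $f$,
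$$\mathrm{KL}(Q,P)\ge E_Qf-\log E_Pe^f.\tag{3}$$
If $B=qR+(1-q)S$ with $0<q<1$, then
$$q\mathrm{KL}(R,P)+(1-q)\mathrm{KL}(S,P)=\mathrm{KL}(B,P)+q\mathrm{KL}(R,B)+(1-q)\mathrm{KL}(S,B).\tag{4}$$
From (3), every law $B$ on $[0,1]$ with $E_BY_Q\le0$ satisfies
$$I(Q)\le\mathrm{KL}(B,Q),\qquad D(Q)\le\mathrm{KL}(Q,B).\tag{5}$$
The second inequality is an equality for a law $B_Q$ with mean $\gamma$, namely $Q/(1+\lambda_QY_Q)$ with any missing mass placed at $Y_Q=-1/\rho_Q$ (Honda and Takemura 2010). No mass is missing if $\lambda_Q<\rho_Q$, by the first-order condition. The inequalities of Hoeffding and Pinsker give $J(P_j)\ge2(\mu_j-\gamma)^2$, which is the factor of four claimed in Section 1.

**Proposition 1** *Suppose a procedure has $g_n\to0$ at $(Q,\ldots,Q)$. Let $P'$ be opposite to $Q$, and let $P$ be any law. For some $i$, its rate at the configuration with $P'$ in position $i$ and $P$ elsewhere is at most $\mathrm{KL}(Q,P)+\mathrm{KL}(Q,P')/r$.*

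*Proof:* Let $N_j$ be the number of replicates of system $j$, with expectations taken under $(Q,\ldots,Q)$. Some $i$ has $EN_i\le n/r$ for infinitely many $n$. Consider the event that system $i$ receives the label that is correct for $Q$. Let $p_n$ and $p_n'$ be its probabilities under the two configurations, so that $p_n\to1$ and $p_n'$ is at most the value of $g_n$ at the second. Lemma 1 of Kaufmann, Cappé, and Garivier (2016) gives
$$EN_i\,\mathrm{KL}(Q,P')+\sum_{j\ne i}EN_j\,\mathrm{KL}(Q,P)\ge\mathrm{kl}(p_n,p_n')\ge-p_n\log p_n'-\log2.$$
Divide by $n$ and pass to the limit along the subsequence. ⊗

**Proposition 2** *Every attainable $G$ satisfies $G\le J$ on $\mathscr P$.*

*Proof:* Let $Q,P'\in\mathscr P$ be opposite. Proposition 1 with $P=Q$ gives
$$\frac{r}{(r-1)/G(Q)+1/G(P')}\le\mathrm{KL}(Q,P').$$
Letting $r\to\infty$ yields $G(Q)\le\mathrm{KL}(Q,P')$. Take $P'$ to be $(1-\varepsilon)B_Q$ plus mass $\varepsilon$ at $Y_Q=-1/\rho_Q$. As $\varepsilon\to0$ we obtain $G(Q)\le D(Q)$.

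Taking $r=1$ yields $G(P')\le\mathrm{KL}(Q,P')$. By A2, some exponential tilt of $P'$ has mean $\gamma$, and its divergence from $P'$ is $I(P')$. Let $Q$ be a slightly stronger tilt and let it tend to this one. Then $G(P')\le I(P')$. ⊗

Some restriction on the tails is unavoidable. Without one, $P'$ could be $(1-\varepsilon)Q$ plus a distant atom, and the same proof would force $G=0$. Glynn and Juneja (2015) use this type of perturbation.

**Example 1** *For a Bernoulli law with mean $\mu$, we have $I=\mathrm{kl}(\gamma,\mu)$ and $D=\mathrm{kl}(\mu,\gamma)$. Either may be the smaller.*

**Example 2** *Take $x$ slightly above $\gamma$ and put $\pi=1-\gamma/x$. Let $Q$ and $P'$ be the laws on $\{0,x\}$ with masses $\varepsilon<\pi$ and $1/2$ at $0$. By Proposition 1 with $P=Q$, the fraction of (1) that a procedure can guarantee on $\mathscr P^r$ is at most*
$$\frac{\mathrm{kl}(\varepsilon,1/2)}{r}\Big(\frac{r-1}{\mathrm{kl}(\pi,\varepsilon)}+\frac1{\mathrm{kl}(\pi,1/2)}\Big).$$
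*This tends to $1/r$ as $\varepsilon\to0$ and then $x\downarrow\gamma$. Hence (1) cannot be guaranteed for any $r\ge2$.*

The two bounds in Proposition 2 come from the extremes $r=1$ and $r\to\infty$. The next section shows that there is no further obstruction.

## 3 SEQUENTIAL INDEX ALGORITHM

For a budget share $0<t<1$, define
$$\phi(t)=\begin{cases}1-\frac43\sqrt t,&t<4/9,\\ (1-t)/6,&t\ge4/9,\end{cases}\qquad\delta(t)=1-t-\phi(t),\qquad\rho^*(t)=\frac34+\frac{3(1-t)}{2t\,\delta(t)(2-\delta(t))}.$$
Both $\phi$ and $\delta$ lie in $(0,1)$. For $t\ge4/9$,
$$\rho^*(t)=\frac34+\frac{54}{5t(7+5t)}\ge1.65.\tag{6}$$
The bound $\rho^*\ge1.65$ also holds for $t<4/9$, because $\delta(2-\delta)\le1$.

The index of a system with share $t$ and empirical law $Q$ is $V(t,Q)=0$ if $Q$ has mean $\gamma$. Otherwise it is
$$V(t,Q)=\begin{cases}\infty,&\text{if }\rho_Q\ge\rho^*(t)\text{ and }\lambda_Q>\delta(t)\rho_Q,\\ t\,D(Q)/\phi(t),&\text{otherwise.}\end{cases}$$
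The factor $1/\phi$ discourages further sampling of a system that already holds a large share. An infinite index retires the system. Evaluating $V$ takes one concave maximization in one variable.

Fix a grid of $K\ge2$ equally spaced points from $0$ to $1$. Each replicate is rounded at random to one of its two neighboring grid points, independently and without bias. The rounded law $\tilde P_j$ has the same mean as $P_j$. Let $n>r$ and $m=n-r+1$. Let $N_j$ and $\hat Q_j$ be the current number and empirical law of the rounded replicates of system $j$.

**Algorithm.**

1. Draw one replicate from each system.
2. If $\sum_jN_j=n$, go to step 5.
3. Compute $V_j=V(N_j/m,\hat Q_j)$ for every $j$. If all are infinite, go to step 5.
4. Draw one replicate from a system with the smallest $V_j$ and return to step 2.
5. Label system $j$ feasible if and only if $\hat Q_j$ has mean at least $\gamma$.

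In step 3 we always have $0<N_j/m<1$.

The analysis rests on three deterministic lemmas. In each of them all laws live on $[0,1]$ and $P$ satisfies A1. The first says that retiring a system is safe.

**Lemma 1** *If $V(t,Q)=\infty$ and $P$ is opposite to $Q$, then $t\,\mathrm{KL}(Q,P)\ge J(P)$.*

*Proof:* Write $Y=Y_Q$, $\rho=\rho_Q$, $\delta=\delta(t)$ and $J=J(P)$. We first show that
$$E_Pe^{\theta Y}\le e^{-J}\quad\text{for some }\theta\in(0,3/2].\tag{7}$$
We have $D(P)=E_P\log(1+Z)$, where $Z=-\lambda Y$ for some $\lambda\in(0,1]$. Since $\rho\ge1.65$, we have $-1<Z\le0.61$ almost surely under $P$. On this range,
$$1-(1+x/2)e^{-3x/2}\ge\log(1+x).\tag{8}$$
Indeed, the derivative of the difference has the sign of $\log(1+3x/4)+\log(1+x)-3x/2$. This function is concave and crosses zero upward at $0$. The difference therefore decreases to $0$ on $(-1,0]$, then rises, then falls. At $x=0.61$ it is still positive, as $0.4773>0.4763$.

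If $E_PZe^{-3Z/2}\le0$, the convex function $u\mapsto E_Pe^{-uZ}$ attains its minimum $e^{-I(P)}$ in $(0,3/2]$. Otherwise (8) gives $E_Pe^{-3Z/2}\le1-D(P)\le e^{-J}$. This proves (7).

Next put $M=1/t$ and $v=3/(2\rho)<1$, so that $\theta Y\ge-v$. Since $e^v-1\le v/(1-v/2)=1.5/(\rho-0.75)$, the condition $\rho\ge\rho^*(t)$ gives
$$(M-1)(e^v-1)\le1-(1-\delta)^2.$$
Let $q(x)=1-(M-1)(e^{-x}-1)$ and $p(x)=(1+\delta x/v)^2$. The function $q-p$ is concave, nonnegative at $-v$, and zero at $0$. Hence $q\ge p>0$ on $[-v,0]$ and $0<q\le p$ on $[0,\infty)$. For $x\ge-v$ it follows that
$$F(x):=\log\big(1+M(e^x-1)\big)=\int_0^x\frac{M\,du}{q(u)}\ge\int_0^x\frac{M\,du}{p(u)}=\frac{Mx}{1+\delta x/v}.$$
The number $\ell=\delta\theta/v$ satisfies $\ell\le\delta\rho<\lambda_Q$. By concavity $E_Q[Y/(1+\ell Y)]\ge0$, and so $E_QF(\theta Y)\ge0$. By (7) and Bernoulli's inequality,
$$E_Pe^{F(\theta Y)}\le1+M(e^{-J}-1)\le e^{-MJ}.$$
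Now (3) gives $\mathrm{KL}(Q,P)\ge MJ$. ⊗

The second lemma says that a system can combine a large share with a small index only through a large deviation.

**Lemma 2** *For every $Q$ and $0<t<1$, we have $tJ(P)\le\mathrm{KL}(Q,P)+V(t,Q)$.*

*Proof:* Write $Y=Y_P$, $\rho=\rho_P$, $\phi=\phi(t)$ and $\delta=\delta(t)$. If $E_QY\le0$, then (5) suffices. So assume that $E_QY>0$, whence $Y_Q=Y$, and that $V(t,Q)<\infty$. Then $\lambda_Q\le\delta\rho$ or $\rho<\rho^*(t)$.

*Case 1: $\lambda_Q\le\delta\rho$.* Here $B_Q=wQ$, with $w=1/(1+\lambda_QY)\le1/(t+\phi)$. Thus $Q=tB_Q+(1-t)S$, where $S=(1-tw)Q/(1-t)$ is a probability law. By (4) and (5),
$$tI(P)\le\mathrm{KL}(Q,P)+tE_Q\Upsilon(w),\qquad\Upsilon(w)=w\log w+\frac{1-tw}{t}\log\frac{1-tw}{1-t}.$$
We have $\Upsilon(1)=\Upsilon'(1)=0$. On $(0,1/(t+\phi)]$, an interval containing $1$,
$$\Upsilon''(w)=\frac1{w(1-tw)}\le\frac1{\phi w^2}.$$
Hence $\Upsilon(w)\le(w-1-\log w)/\phi$. The right side has $Q$-expectation $D(Q)/\phi$, which settles this case.

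In the two remaining cases $\rho<\rho^*(t)$. Put $\beta=t/\phi$ and fix $\eta\in(0,J(P))$. It suffices to find $\ell\in[0,\rho)$ with
$$E_P(1+\ell Y)^{-\beta}\le e^{-t\eta}.\tag{9}$$
Indeed, (3) then gives $\mathrm{KL}(Q,P)\ge t\eta-\beta D(Q)$, and we let $\eta\uparrow J(P)$. Write $z=\log(1+\rho)$, and let $\kappa(x)=x/(1-e^{-x})$, an increasing function.

*Case 2: $\rho<\rho^*(t)$ and $t<4/9$.* Put $\tau=\sqrt t$. We claim that
$$t\kappa(z)\le1-\phi=4\tau/3.\tag{10}$$
We have $\delta=\tau(4/3-\tau)\le4/9$. Also $1-\tau^2\le0.905(4/3-\tau)$, since the difference is a quadratic with negative discriminant. These give $\rho^*(t)\le0.75+0.873/\tau^3$.

Suppose (10) fails, so that $k:=\kappa(z)>4/(3\tau)>2$. As $\kappa(1.59)<2$, we have $z>1.59$, and so $k-z=z/(e^z-1)<0.41$. Then
$$1+\rho=e^z\ge4.9\,e^{k-2}\ge1.75+0.37k^3\ge1.75+0.877/\tau^3,$$
where the second inequality compares Taylor coefficients at $k=2$. This contradicts $\rho<\rho^*(t)$ and proves (10).

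By (10), $tz<1$, and the concave function $(1-\phi)(1-e^{-x})-tx$ is nonnegative on $[0,z]$ and nonpositive on $(-\infty,0]$. Hence, for all $u\le z$,
$$\beta\log(1-\phi+\phi e^u)=\int_0^u\frac{t\,dx}{1-(1-\phi)(1-e^{-x})}\ge\int_0^u\frac{t\,dx}{1-tx}=-\log(1-tu).$$
Substitute $u=\log(1+\lambda_PY)$ and take $\ell=\phi\lambda_P$. We get $E_P(1+\ell Y)^{-\beta}\le1-tD(P)$, which implies (9).

*Case 3: $\rho<\rho^*(t)$ and $t\ge4/9$.* This case uses $I(P)$ and $D(P)$ together. Put
$$A=\frac{1-2\phi}{t+\phi}=\frac{4+2t}{1+5t}.$$
We first check that
$$\eta\le z\le A\qquad\text{and}\qquad tA(1-e^{-\eta})\ge1-e^{-t\eta}.\tag{11}$$
With $\xi=A-1\in(0,15/29]$, equation (6) gives
$$1+\rho^*(t)=1.75+\frac{1.8(3+5\xi)^2}{(3-\xi)(6+5\xi)}\le1.75+\frac{0.3(3+5\xi)^2}{3+\xi}\le2.65+2.7\xi+1.6\xi^2.$$
On this range the last expression is at most $e(1+\xi+\xi^2/2)\le e^A$. Thus $z\le A$, while $\eta<J(P)\le z$.

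The expansion $\kappa(x)=1+x/2+\sum_{j\ge1}2x^2/(x^2+4\pi^2j^2)$ shows that $\kappa(x)\ge1+x/2$ and $\kappa'(x)\le1/2+x/6$ for $x>0$. Using $(1+t)(2+t)\le9t$ on $[4/9,1]$, and $\eta\le A$, we get
$$\kappa(\eta)-\kappa(t\eta)\le\frac{(1-t)\eta}{2}\Big(1+\frac{(1+t)\eta}{6}\Big)\le\frac{3(1-t)A}{2(2+t)}\Big(1+\frac{t\eta}2\Big)\le(A-1)\kappa(t\eta).$$
So $\kappa(\eta)\le A\kappa(t\eta)$, which is the second part of (11).

Since $\eta<I(P)$, there is $T_0>0$ with $E_Pe^{-\lambda_PY/T_0}\le e^{-\eta}$. Define
$$\sigma=\frac{\phi}{t+\phi},\qquad T=\sigma+\frac{1-\phi}{1-2\phi}T_0,$$
$$U(y)=\frac{T}{1-\sigma}\Big(1-\big(1+\sigma y/T\big)^{-\beta}\Big),\qquad U_0(y)=T_0\big(1-e^{-y/T_0}\big).$$
Then $U'(y)=(1+\sigma y/T)^{-1/\sigma}$. We claim that
$$U(y)\ge(1-\phi)U_0(y)+\phi\log(1+y),\qquad-1<y\le\rho.\tag{12}$$

For $-1<x\le0$ we have $T+\sigma x\ge(1-\phi)T_0+\phi(1+x)$, since $\sigma\ge\phi$. By convexity of the reciprocal,
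$$\frac1{T+\sigma x}\le\frac{1-\phi}{T_0}+\frac{\phi}{1+x}.$$
For $y\le0$, integrate over $[y,0]$, exponentiate, and apply the arithmetic–geometric mean inequality. This gives $U'(y)\le(1-\phi)U_0'(y)+\phi/(1+y)$. A second integration proves (12) for $y\le0$.

For $y>0$, put $v=y/T$, $b=e^{-v}$ and $h=1-b-vb$, so that $bv^2/2\le h\le1$. As $U'(x)\ge e^{-x/T}$, we have $U(y)\ge T(1-b)=by+Th$. The tangent to $1-e^{-x}$ at $v$ gives $U_0(y)\le by+T_0h$. Finally, $T-(1-\phi)T_0=\phi(2T+A)$ and $2Th\ge vby$. Therefore
$$U(y)-(1-\phi)U_0(y)\ge\phi\,(by+2Th+Ah)\ge\phi\big((1-h)y+hA\big).$$
Both $y$ and $A$ are at least $\log(1+y)$, so (12) follows.

Now set $y=\lambda_PY$ and $\ell=\sigma\lambda_P/T<\rho$. Taking expectations in (12) and using (11),
$$\begin{aligned}1-E_P(1+\ell Y)^{-\beta}&\ge\frac{1-\sigma}{T}\big((1-\phi)T_0(1-e^{-\eta})+\phi\eta\big)\\&=\frac{T-\sigma}{T}\,tA(1-e^{-\eta})+\frac\sigma T\,t\eta\ \ge\ 1-e^{-t\eta}.\end{aligned}$$
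This is (9). ⊗

The third lemma bounds the cost of a sample path that reaches index $c$ at some time and ends on the wrong side of $\gamma$. Let $\psi(u)=(1-\sqrt u)/(1+\sqrt u)$.

**Lemma 3** *Let $0<s\le t\le1$ with $s<1$, and suppose $0\le c\le V(s,R_1)<\infty$. Suppose also that $sE_{R_1}Y_P+(t-s)E_{R_2}Y_P\le0$. Then, for some $u\in[t,1]$,*
$$s\,\mathrm{KL}(R_1,P)+(t-s)\mathrm{KL}(R_2,P)\ge uJ(P)+\psi(u)c.$$

*Proof:* Call the left side $C$. Choose $u\ge t$ so that
$$B=\big(sR_1+(t-s)R_2+(u-t)P\big)/u$$
has mean $\gamma$. If $u=s$, then $R_1=B$ and $c=0$, and (5) suffices. Otherwise put $q=s/u<1$ and write $B=qR_1+(1-q)S$. Convexity gives $(u-s)\mathrm{KL}(S,P)\le(t-s)\mathrm{KL}(R_2,P)$. By (4) and (5),
$$C\ge uJ(P)+u\big(q\mathrm{KL}(R_1,B)+(1-q)\mathrm{KL}(S,B)\big).\tag{13}$$
If $u\ge1$, then $C\ge J(P)$ and the conclusion holds with $1$ in place of $u$. So assume $u<1$, that is, $s<q$.

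Put $L=-\log(1-q)$, and on $[0,1/q]$ consider
$$f(p)=qp\log p+(1-qp)\log\frac{1-qp}{1-q}-L(p\log p-p+1).$$
We have $f(0)=f(1)=f'(1)=0$ and $pf''(p)=q/(1-qp)-L$. Since $q<L<q/(1-q)$, the function $f$ is concave up to a point of $(0,1)$ and convex after it. Hence $f\ge0$. Integrating $f(dR_1/dB)$ against $B$ shows that the bracket in (13) is at least $L\,\mathrm{KL}(R_1,B)$. By (5), $s\,\mathrm{KL}(R_1,B)\ge\phi(s)c$. It remains to show that
$$\frac Lq\,\phi(s)\ge\psi(u)=\frac{\sqrt q-\sqrt s}{\sqrt q+\sqrt s}.\tag{14}$$

Let $s\ge4/9$. The tangent at $q=3/4$ gives $L\ge4q-3+\log4\ge\frac49(9q-4)$. Also $(q-s)/(1-s)\le(9q-4)/5$. Thus
$$\psi(u)=\frac{1-u}{(1+\sqrt u)^2}\le\frac9{25}\cdot\frac{q-s}{q}\le\frac{9(1-s)(9q-4)}{125\,q}\le\frac{81}{500}\cdot\frac{(1-s)L}{q}.$$
This proves (14), because $81/500<1/6$.

For $s<4/9$, fix $q$ and compare the convex function $(\sqrt q-x)/(\sqrt q+x)$ with the linear function $(L/q)(1-4x/3)$ on $[0,2/3]$. The first is the smaller at $x=0$. It is also the smaller at $x=2/3$: it is nonpositive there if $q\le4/9$, and otherwise the previous case applies, with $\phi(4/9)<1/9$. So it is the smaller at $x=\sqrt s$. ⊗

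The lemmas combine into a bound for every budget.

**Theorem 1** *Let $P_1,\ldots,P_r$ be laws on $[0,1]$ that satisfy A1. For $n>r$, the algorithm has*
$$g_n\le r\,(n+1)^{K(r+1)}\exp\Big(-\frac{n-r+1}{\sum_{j=1}^rJ(\tilde P_j)^{-1}}\Big).$$

*Proof:* Write $J_j=J(\tilde P_j)$ and $H=\sum_jJ_j^{-1}$. Regard the rounded replicates as generated in advance. Define the *cost* of a segment of $N$ consecutive replicates of system $j$, with empirical law $Q$, to be $(N/m)\mathrm{KL}(Q,\tilde P_j)$. An empty segment has cost $0$.

Suppose system $i$ is mislabeled. We show that there are two consecutive segments of system $i$, starting at its first replicate, and one initial segment of every other system, with total cost at least $1/H$.

If $V_i$ is ever infinite, system $i$ is not sampled again. By Lemma 1 its sample alone costs at least $J_i\ge1/H$.

Otherwise the whole budget is spent. Let $c<\infty$ be the largest value of $\min_jV_j$ over the executions of step 3. Let $s$ be the share of system $i$ at an execution where $c$ is attained, and let $t$ be its final share. Split its replicates at that execution. By Lemma 3 the two segments cost at least $uJ_i+\psi(u)c$, for some $u\in[t,1]$. If $u=1$ we are done, so let $u<1$.

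For $j\ne i$, take all replicates of system $j$ except the last one drawn. Let $t_j$ be their share and $C_j$ their cost. The choice of $m$ gives $\sum_{j\ne i}t_j=1-t$. If $t_j>0$, system $j$ had the smallest index when its last replicate was drawn, so that index was at most $c$. Lemma 2 then gives
$$t_j^2J_j\le C_j+ct_j,$$
and this is trivial if $t_j=0$. Put $C'=\sum_{j\ne i}C_j$ and $H'=\sum_{j\ne i}J_j^{-1}$. The Cauchy–Schwarz inequality yields
$$(1-t)^2\le H'\big(C'+c(1-t)\big).$$
Since $\psi(u)\le1-u\le1-t$, we obtain
$$H'\big(C'+\psi(u)c\big)\ge\psi(u)(1-t)\ge\psi(u)(1-u)=(1-\sqrt u)^2.$$
The total cost $C$ is at least $uJ_i+\psi(u)c+C'$. By Cauchy–Schwarz again,
$$\sqrt{CH}\ge\sqrt u+\sqrt{H'\big(C'+\psi(u)c\big)}\ge1,$$
as claimed.

For fixed $i$, the $r+1$ segments are described by their vectors of counts on the grid, for which there are at most $(n+1)^{K(r+1)}$ choices. The probability that $N$ draws from a law $P$ on a finite set have empirical law $Q$ is at most $e^{-N\mathrm{KL}(Q,P)}$ (Dembo and Zeitouni 1998, Lemma 2.1.9). Disjoint segments of fixed lengths are independent. Each choice with cost at least $1/H$ therefore has probability at most $e^{-m/H}$. Sum over the choices and over $i$. ⊗

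Letting the grid grow with the budget gives the main result.

**Theorem 2** *Let $0<\gamma<1$ and $r\ge1$, and run the algorithm with $K=\lceil\sqrt n\rceil+1$. For all laws $P_1,\ldots,P_r$ on $[0,1]$ that satisfy A1,*
$$\limsup_{n\to\infty}\frac1n\log g_n\le-\frac1{\sum_{j=1}^r\max\{I(P_j)^{-1},D(P_j)^{-1}\}}.$$
*Consequently $J=\min\{I,D\}$ is attainable, and on $\mathscr P$ it is the pointwise largest attainable function.*

*Proof:* The logarithm of the prefactor in Theorem 1 is $o(n)$. The laws $\tilde P_j$ converge weakly to $P_j$ and have the same mean. By concavity, the maximum defining $D$ equals the supremum over $\lambda<\rho_Q$. On each side of $\gamma$, both $I$ and $D$ are thus suprema of weakly continuous functionals. Hence $\liminf_nJ(\tilde P_j)\ge J(P_j)$, and Theorem 1 gives the bound. The last statement follows from Proposition 2. ⊗

**Remark.** Attainability of the smaller of the two divergences is not a general principle. Its analogue can fail within a one-parameter exponential family.

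Let $P_\theta$ have weights proportional to $e^{-\theta},e^{\theta},\varepsilon e^{2\theta}$ on $-1,1,2$, and let $\gamma$ be the mean of $P_0$. Put $G(P_\theta)=\min\{\mathrm{KL}(P_0,P_\theta),\mathrm{KL}(P_\theta,P_0)\}$. Let $Q$, $P$ and $P'$ correspond to $e^\theta=\varepsilon^{-1/2}$, $a/\varepsilon$ and $1/e$, where $a>0$. As $\varepsilon\to0$, $G(P)\to\infty$, while $G(P')$ tends to a positive constant $G_0$. With one system at $P'$ and the rest at $P$, the separable rate therefore tends to $G_0$. The upper bound of Proposition 1 tends to $\log(1+a)+r^{-1}\log(1+e^2)$, which is below $G_0$ for small $a$ and large $r$.

## 4 NUMERICAL EXAMPLES

The figures below evaluate the formulas and are not simulation results. We report the reciprocal of each rate, so smaller is better.

**Example 3** *Take the Bernoulli systems of Example 4 of Szechtman and Yücesan (2008), with means $0.92,0.85,0.90,0.98,0.88$ and $\gamma=0.95$. Only the fourth has $D_j<I_j$.*

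| Procedure | Reciprocal rate |
|---|---|
| Best static allocation, laws known | 318.7 |
| Guarantee of Theorem 2 | 339.7 |
| Equal allocation | 716 |
| Guarantee of Ouhamma et al. (2021) | 5853 |

*The algorithm secures about 94% of (1) without being told that the outputs are Bernoulli.*

**Example 4** *Let $\gamma=0.5$, and let a system output $0.6$ with probability $0.55$ and $0.4$ otherwise. Then $I=\mathrm{kl}(0.5,0.55)$ and $D=\mathrm{kl}(0.55,0.5)$. The system contributes $199.0$ to the denominator of (1) and $199.7$ to that of (2). It contributes $20000$ to the bound of Ouhamma et al., which uses only the gap and the range $[0,1]$.*

## 5 CONCLUDING REMARKS

For independent outputs in a known bounded interval, and under A1 and A2, we have found the best separable rate that can be guaranteed for every number of systems. It is obtained from the static optimum by replacing each $I_j$ with $\min\{I_j,D_j\}$. An explicit index rule attains it for every threshold, with no parametric assumption.

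Three questions remain. The algorithm uses the budget $n$, and we do not know whether a rule that ignores $n$ can do as well. The converse concerns separable guarantees that hold for all $r$, so it does not exclude higher rates at particular configurations when $r$ is fixed. Finally, the proofs rely on a single linear constraint and a bounded range, which leaves open the cases of several constraints and of moment conditions.
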